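# ADJACENT VERTICES AND THE FAST PROJECTION METHOD, WITH AN APPLICATION TO CYCLIC POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The fast projection method of d'Alessandro and Dalla Mora runs on any polytope, with the origin in its interior, in which every face has a nonzero normal in the cone of its vertices. The largest number of pairwise adjacent vertices of such a polytope in $R^n$ is shown to be $2^{\Theta(n)}$. For $n\ge4$, no realization of a cyclic $n$-polytope with more than $n+C$ vertices has this property, where $C$ is a very large absolute constant. These polytopes have no antiprism either.*

**Keywords:** Projection; perfectly centered polytopes; cyclic polytopes; antiprisms.

**Résumé.** — *On considère les polytopes de $R^n$ dont l'origine est un point intérieur et dont chaque face possède une normale non nulle dans le cône de ses sommets. Le nombre maximal de sommets deux à deux adjacents y est $2^{\Theta(n)}$. Pour $n\ge4$, un polytope cyclique ayant plus de $n+C$ sommets, où $C$ est une très grande constante absolue, n'admet ni réalisation de ce type ni antiprisme.*

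**Mots clés :** Projection ; polytopes cycliques ; antiprismes.

## 1. INTRODUCTION

The method of [1] projects a point of $R^n$ onto a polytope in at most $n$ steps. It is stated for the spheres of $M$-norms, that is, for linear images of the $\ell_1$ ball, under a condition on the normals of their faces. Its authors expect that it can reach a larger class. In fact the condition on the normals suffices by itself. The polytopes that satisfy it will be said to be of class $\mathcal Q$.

In the sphere of an $M$-norm any two vertices that are not opposite are adjacent (*see* Theorem 6 in [1]), but there are only $2n$ vertices. An arbitrary polytope of dimension at least four can have any number of pairwise adjacent vertices. *How many pairwise adjacent vertices are compatible with the fast method?* If $\kappa(n)$ is the supremum of this number over the polytopes of class $\mathcal Q$ in $R^n$, Sections 3 and 4 show that
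$$2^{\lfloor n/32\rfloor/4}\le\kappa(n)\le2^{139n}.$$
The lower bound comes from simplicial spheres of norms.

Class $\mathcal Q$ contains the perfectly centered polytopes of [2], [3], and its defining condition also occurs in nonlinear spectral theory [4]. Every polytope of dimension at most three has a perfectly centered realization. Dobbins [5] constructed a 4-polytope that has none, and that does not even have an antiprism (*see* [6] for a recent account). His example rests on a twelve-sided face whose projective shape is the same in all realizations. No simplicial or simple polytope is rigid in this way, and no simplicial or simple example seems to have been known. Sections 3 and 5 show that cyclic polytopes with sufficiently many vertices are examples for both questions, in every dimension $n\ge4$.

## 2. FACES AND NORMALS

The inner product and the Euclidean norm of $R^n$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. Unless otherwise stated, faces are nonempty and proper. A *realization* of a polytope is any polytope with the same face lattice. For standard facts *see* [7].

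A vector $y$ is *normal* to a face $F$ of $P$ if $(y,\cdot)$ attains its maximum over $P$ at every point of $F$. A polytope is of *class $\mathcal Q$* if it has the origin in its interior and every face has a nonzero normal in the convex cone generated by its vertices. After scaling, this says that every face $F$ contains a point $p_F$ that is normal to $F$. This point is necessarily the orthogonal projection of the origin onto the affine hull of $F$.

A polytope with the origin in its interior is *perfectly centered* if each of these projections lies in the relative interior of its face. Such polytopes are of class $\mathcal Q$ (Lemma 3.3 in [5]). Polarity exchanges the cone over a face with the normal cone of the dual face, and hence preserves class $\mathcal Q$.

The argument of [1] carries over as follows.

**THEOREM 1:** *The projection of a point onto a polytope $P$ of class $\mathcal Q$ is reached by at most $n$ moves in directions of the form $-p_F$.*

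*Proof:* Let $g$ be the Minkowski functional of $P$, and let $g(x)>1$. Let $F$ be the face that has $x/g(x)$ in its relative interior. While $x-\alpha p_F$ stays in the cone over $F$, the value of $g$ there is $g(x)-\alpha$. Increase $\alpha$ until this value is 1 or the relative boundary of the cone is reached. In the first case stop. Otherwise repeat from the new point, whose face is a proper face of $F$.

After at most $n$ moves one arrives at a point $z$ that lies in all the faces used. Then $x-z$ is a nonnegative combination of normals to $P$ at $z$, so $z$ is the projection of $x$. ◁

The next criterion will serve to construct examples. It is a variant of the familiar fact that a triangulation whose simplices contain their circumcenters is a Delaunay triangulation.

**THEOREM 2:** *Consider a complete simplicial fan in $R^n$ with ray generators $x_j$, and numbers $b_j>0$. Suppose that, for each index set $\sigma$ defining a cone of the fan, the vector $y_\sigma=\sum_{j\in\sigma}\alpha_jx_j$ determined by*
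$$(y_\sigma,x_j)=b_j\qquad(j\in\sigma)$$
*has all its coefficients positive. Then the simplices with vertices $x_j/b_j$, $j\in\sigma$, are the faces of a perfectly centered simplicial polytope.*

*Proof:* By rescaling it may be assumed that all $b_j=1$. Let $\sigma=\tau\cup\{j\}$ with $j\notin\tau$, and let $z$ be the component of $x_j$ orthogonal to the generators in $\tau$. The vector $y_\sigma-y_\tau$ is orthogonal to these generators, and hence equals $\alpha_jz$. Therefore
$$1-(y_\tau,x_j)=\alpha_j\|z\|^2>0.$$
If $\sigma$ and $\tau\cup\{l\}$ define adjacent maximal cones, then $(z,x_l)<0$, and so $(y_\sigma,x_l)<(y_\tau,x_l)<1$.

Thus the function $g$ that is linear on each cone and equals 1 at the generators is strictly convex across every wall. Restriction to generic lines shows that $g$ is convex. Hence $\{g\le1\}$ is a polytope with the stated faces. The projection of the origin onto the affine hull of a face is a positive multiple of $y_\sigma$, so it lies in the relative interior of that face. ◁

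## 3. PAIRWISE ADJACENT VERTICES

For a finite set $V\subset R^n$ and $v\in V$, consider the convex cone
$$K(v)=\{y:(y,v)\ge(y,w)\text{ for all }w\in V\}.$$
Call $V$ *admissible* if $v\in K(v)$ for all $v\in V$, and the segment $[v,w]$ meets $K(v)\cap K(w)$ for all distinct $v,w\in V$. Pairwise adjacent vertices of a polytope of class $\mathcal Q$ form an admissible set.

Let $V$ be admissible. By convexity, $[v,w]\subset K(v)\cup K(w)$. If $\|w\|\le\|v\|$, then $(v+w,v)\ge(v+w,w)$, and therefore $v+w\in K(v)$. Now let $v,v',w,w'\in V$, with neither of $w,w'$ longer than either of $v,v'$. Then
$$(v+w,v-v')\ge0,\qquad(v'+w',v'-v)\ge0.$$
Adding these inequalities, and then exchanging $w$ and $w'$, gives
$$|(w-w',v-v')|\le\|v-v'\|^2.\tag{1}$$

When all points have the same length, (1) and the volume argument of Danzer and Grünbaum [8] give $|V|\le2^n$. In general (1) says nothing about the longer points, and an admissible set can contain angles arbitrarily close to $\pi$. The plan is to bound the number of distance scales first, and then to apply the volume argument to a sum of pieces taken from different scales.

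**THEOREM 3:** *Let $x,v_1,\dots,v_M$ be distinct points of an admissible set in $R^n$, and put $r_k=\|v_k-x\|$. If $r_{k+1}\ge2r_k$ for all $k<M$, then $M\le22n$.*

*Proof:* Write $v_k=x+r_ke_k$. Choose $p_k=x+t_ke_k$ in $K(x)\cap K(v_k)$, with $0\le t_k\le r_k$. Since $(p_k,e_k)=0$, one has $(x,e_k)=-t_k$.

Let $k<l$ and $c_{kl}=(e_k,e_l)$. From $p_l\in K(x)$ it follows that $(p_l,e_k)\le0$, that is,
$$t_lc_{kl}\le t_k\le r_k.\tag{2}$$
From $v_k\in K(v_k)$ it follows that
$$0\ge(v_k,v_l-v_k)=-r_lt_l+r_kt_k+r_kr_lc_{kl}-r_k^2,$$
whence
$$c_{kl}\le\frac{t_l}{r_k}+\frac{r_k}{r_l}.\tag{3}$$
For fixed $l$, use (2) when $r_k<t_l$ and (3) otherwise. Summing three geometric series gives
$$\sum_{k<l}\max(c_{kl},0)\le2+2+1=5.$$

The positive entries of the Gram matrix $\Gamma$ of $e_1,\dots,e_M$ therefore have sum at most $11M$. The sum of all entries is nonnegative, so the sum of their absolute values is at most $22M$. No entry exceeds 1 in absolute value, and $\Gamma$ has rank at most $n$. Hence
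$$M^2=(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}\Gamma^2\le22nM.\qquad◁$$

**THEOREM 4:** *An admissible set $V\subset R^n$ has at most $2^{139n}$ points. In particular $\kappa(n)\le2^{139n}$.*

*Proof:* Order $V$ by nondecreasing length and put $U_0=V$. Suppose that $U_k$ has been defined and has diameter $R_k>0$. Scan $U_k$ in order, and declare a point to be a center if its distance from every earlier center exceeds $R_k/4$.

Give each point a label $(a,b)$. Here $b$ is the number of centers declared up to and including that point, and $a\le b$ is the index of a center within distance $R_k/4$ of it. Since
$$\sum_{b\ge1}\sum_{a=1}^{b}\frac1{2b^3}<1,$$
some label $(a,b)$ is carried by at least $|U_k|/(2b^3)$ points. Let $U_{k+1}$ be the set of these points, and let $S_k$ be the set of the first $b$ centers. Then
$$|U_k|\le2|S_k|^3|U_{k+1}|,\qquad R_{k+1}\le R_k/2,\tag{4}$$
and no point of $S_k$ is longer than any point of $U_{k+1}$.

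The procedure ends with a singleton $U_m=\{x\}$. For $k<m$, the set $U_k$ contains a point whose distance from $x$ lies in $[R_k/2,R_k]$. Theorem 3, applied to these points for even $k$, gives $m\le44n$.

It remains to bound the product of the $|S_k|$. Let $k<l$, $\Delta\in S_k-S_k$ and $\Delta'\in S_l-S_l$. Since $S_l\subset U_{k+1}$, inequality (1) gives
$$\left|\left(\frac{\Delta}{R_k},\frac{\Delta'}{R_l}\right)\right|\le\frac{R_l}{R_k}\le2^{k-l}.\tag{5}$$
Let $I$ consist of the indices $k<m$ in one residue class modulo 7. For $s\in\prod_{k\in I}S_k$ put
$$y(s)=\sum_{k\in I}s_k/R_k,$$
and let $Y$ be the convex hull of these points.

Given $s\ne s'$, choose $k$ with $s_k\ne s'_k$ and put $\varphi=(s_k-s'_k)/R_k$, so that $1/4<\|\varphi\|\le1$. By (5), the other indices of $I$ contribute at most $2/127$ in absolute value to any difference of values of $(\varphi,\cdot)$ on $Y$. Thus this functional varies over $Y$ by at most $1+2/127$, whereas
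$$(\varphi,y(s)-y(s'))>\frac1{16}-\frac2{127}>\frac1{22}\left(1+\frac2{127}\right).$$
Consequently the sets $(22y(s)+Y)/23$ are pairwise disjoint. They are contained in $Y$, so comparison of volumes in the affine hull of $Y$ yields $\prod_{k\in I}|S_k|\le23^n$.

Multiplying over the seven classes and using (4),
$$|V|\le2^m\prod_{k<m}|S_k|^3\le2^{44n}\,23^{21n}\le2^{139n}.\qquad◁$$

The cyclic polytope $C(N,n)$ is the convex hull of the points $(t,t^2,\dots,t^n)$ for $N$ parameter values $t_1<\dots<t_N$. For these polytopes the excess $N-n$ can be bounded independently of the dimension.

**THEOREM 5:** *If $n\ge4$ and $N>n+2^{556}$, then neither $C(N,n)$ nor its dual has a realization of class $\mathcal Q$.*

*Proof:* By polarity it suffices to consider $C(N,n)$. Let $\sigma=\{1,\dots,n-4\}$. For $i,j\notin\sigma$, the polynomial
$$(t-t_i)^2(t-t_j)^2\prod_{k\in\sigma}(t-t_k)$$
has degree $n$ and is nonnegative at all the parameter values. Its zeros show that $\sigma\cup\{i,j\}$ indexes a face.

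Suppose that $v_1,\dots,v_N$ are the vertices of a realization of class $\mathcal Q$. For the face $F$ indexed by $\tau$ put $y_\tau=p_F/\|p_F\|^2$, and put $y_\emptyset=0$. Then $(y_\tau,v_l)\le1$ for all $l$, with equality for $l\in\tau$.

For $l\notin\sigma$ let $s_l=1-(y_\sigma,v_l)\ge0$. The polytope is simplicial, so a supporting hyperplane contains at most $n$ vertices. Hence at most four of the $s_l$ vanish, and at least $N-n$ are positive. Let $z_l$ be the projection of $v_l$ onto the four-dimensional orthogonal complement of $\{v_k:k\in\sigma\}$. The $z_l$ are pairwise linearly independent, because the vertices of each face are linearly independent.

Take $i,j\notin\sigma$ with $s_i,s_j>0$, allowing $i=j$, and let $\tau=\sigma\cup\{i,j\}$. The vector $y=y_\tau-y_\sigma$ lies in the above complement, so it is the projection of $y_\tau$ onto it. Thus $y$ is a nonnegative combination of $z_i$ and $z_j$. Moreover
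$$(y,z_l)=(y,v_l)\le s_l\qquad(l\notin\sigma),$$
with equality for $l=i,j$. It follows that the points $z_l/s_l$ with $s_l>0$ form an admissible set in dimension four. By Theorem 4, $N-n\le2^{556}$. ◁

The obstruction also occurs among spheres of norms. Take the convex hull of the points $\pm(t,t^2,t^3,1-\varepsilon t^4)$, for more than $2^{556}$ values of $t$. For two of these values $a,b$, write $(t-a)^2(t-b)^2=\sum_kq_kt^k$. When $\varepsilon>0$ is small, the functional
$$x_4-\varepsilon(q_1x_1+q_2x_2+q_3x_3)$$
is maximal at the two points with sign $+$ and parameters $a,b$, and at no other of the given points. A small generic symmetric perturbation preserves these edges and makes the polytope simplicial. By Theorem 4 it has no realization of class $\mathcal Q$, symmetric or otherwise.

## 4. AN EXPONENTIAL EXAMPLE

Exponentially large sets with only acute angles can be chosen among the vertices of a cube, as Erdős and Füredi showed [9]. This suggests where to place the edges. Here, however, the faces of every dimension must satisfy the condition on the normals. This will be achieved by triangulating the boundary of a product and adding further vertices.

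**THEOREM 6:** *For every $n$ there is a perfectly centered simplicial polytope in $R^n$, symmetric about the origin, with at least $2^{\lfloor n/32\rfloor/4}$ pairwise adjacent vertices.*

*Proof:* For $n<32$ the $\ell_1$ ball suffices. Let $m=\lfloor n/32\rfloor\ge1$.

*The words.* Consider words of length $m$ on 32 letters. At most $2^m32^{3m/4}$ words agree with a given word in $m/4$ or more positions. Greedy selection therefore gives a set $W$ of at least $2^{m/4}$ words, any two of which agree in fewer than $m/4$ positions.

Let $B$ be the product of $m$ copies of the $\ell_1$ ball of $R^{32}$ and $n-32m$ copies of $[-1,1]$. Identify a word $u$ with the vertex $(e_{u_1},\dots,e_{u_m},1,\dots,1)$ of $B$, where the $e_i$ are the coordinate vectors of $R^{32}$. For a face $G$ of $B$, or for $G=B$, let $c_G$ be the barycenter of its vertices, and put $\rho_G=\|c_G\|^2$. A check in each factor shows that
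$$(c_G,x)=\rho_G\qquad(x\in G).\tag{6}$$
In particular $\rho_G-\rho_{G'}=\|c_G-c_{G'}\|^2>0$ whenever $G\subsetneq G'$.

For distinct $u,v\in W$, the smallest face $F_{uv}$ containing them is a cube. Its vertices are the words that agree with $u$ or with $v$ in each position. Such a word $w$ agrees with one of $u,v$ in at least $m/2$ positions, and with any other word of $W$ in fewer than $m/2$ positions. Hence every word of $W$ nearest to $w$ in Hamming distance belongs to $\{u,v\}$.

*The triangulation.* Order the vertices of $F_{uv}$ by inclusion of the sets of positions where they differ from $u$. The chains of this order form the standard triangulation of the cube [10], and one of them is the edge $\{u,v\}$. Using $v$ instead of $u$ reverses the order and gives the same chains.

If two of these cubes meet, they have a common vertex, and a word of $W$ nearest to it belongs to both pairs. Both orders can be defined from this word, so the two triangulations agree on the intersection.

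Let $\mathcal K$ consist of the cubes $\pm F_{uv}$ and their faces, triangulated symmetrically. Treat the remaining faces $G$ of $B$ in order of increasing dimension, joining $c_G$ to the triangulated boundary of $G$. This gives a triangulation of the boundary of $B$, and hence a complete simplicial fan. Up to sign, a simplex has vertices
$$c_{G_1},\dots,c_{G_s},\ w_0,\dots,w_k,\tag{7}$$
where $G_1\supsetneq\dots\supsetneq G_s$ are faces outside $\mathcal K$, and $w_0<\dots<w_k$ is a chain in some $F_{uv}$ that lies in all the $G_t$. Either part of the list may be absent.

*The numbers $b$.* For small $\theta,\varepsilon>0$, set
$$b(c_G)=1-\theta^{\operatorname{codim}G}\quad(G\notin\mathcal K),\qquad b(\pm w)=1-\varepsilon\,2^{-\delta(w)},$$
where $w$ runs over the vertices of the cubes $F_{uv}$ and $\delta(w)$ is its Hamming distance from $W$.

Let $y$ be the linear combination of the vertices (7) that satisfies $(y,x)=b(x)$ at each of them. By Theorem 2 it suffices to show that its coefficients are positive. There are finitely many simplices, so it is enough to do this for each one, taking first $\theta$ and then $\varepsilon$ sufficiently small.

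Put $G_0=B$. If the chain is present, let $G_{s+1}$ be the smallest face containing it. This is a cube in $\mathcal K$ with center $(w_0+w_k)/2$, properly contained in $G_s$. Write $c_t,\rho_t$ for $c_{G_t},\rho_{G_t}$, and put $\beta_t=(y,c_t)$. Then
$$\beta_t=1-\theta^{\operatorname{codim}G_t}\quad(0\le t\le s),\qquad\beta_{s+1}=1-O(\varepsilon).$$

Let $\mu_t$ be the sum of the coefficients of those vertices (7) that lie in $G_t$. By (6), the vector $c_t-c_{t-1}$ is orthogonal to $c_1,\dots,c_{t-1}$ and has inner product $\rho_t-\rho_{t-1}$ with every point of $G_t$. Therefore
$$\mu_t=\frac{\beta_t-\beta_{t-1}}{\rho_t-\rho_{t-1}}.$$
At $\varepsilon=0$ this is positive and of exact order $\theta^{\operatorname{codim}G_{t-1}}$ as $\theta\to0$. Thus the $\mu_t$ are positive and strictly decreasing for suitable $\theta,\varepsilon$. The coefficient of $c_t$ is $\mu_t-\mu_{t+1}$, with $\mu_{s+1}=0$ if the chain is absent, and so it is positive.

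It remains to treat the chain. Put $\mu=\mu_{s+1}$, and let $T_i$ be the sum of the coefficients of $w_i,\dots,w_k$. Let $h_i$ be the Hamming distance from $w_i$ to $u$, and let $d=\dim F_{uv}$. The description of the nearest words gives
$$2^{-\delta(w_i)}=\eta(h_i),\qquad\eta(h)=\max(2^{-h},2^{h-d}),$$
and $\eta$ is strictly convex.

The vectors $\Delta_i=w_i-w_{i-1}$ are orthogonal to each other and to all the $c_t$, and $\|\Delta_i\|^2=2(h_i-h_{i-1})$. The product $(w_j,\Delta_i)$ equals $\|\Delta_i\|^2/2$ for $j\ge i$ and $-\|\Delta_i\|^2/2$ for $j<i$. The equation $(y,\Delta_i)=b(w_i)-b(w_{i-1})$ now gives
$$T_i=\frac\mu2-\frac\varepsilon2\,\frac{\eta(h_i)-\eta(h_{i-1})}{h_i-h_{i-1}}\qquad(1\le i\le k).$$
The difference quotients increase strictly with $i$. For small $\varepsilon$ it follows that $\mu=T_0>T_1>\dots>T_k>0$, so the remaining coefficients are positive.

Theorem 2 yields a symmetric, simplicial, perfectly centered polytope. Its vertices $u/b(u)$, $u\in W$, are pairwise adjacent. ◁

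## 5. ANTIPRISMS

One may try to escape the obstruction by taking the faces from one realization and the normals from another. This leads to a question of Lindström [11]: do the intervals of a face lattice, ordered by inclusion and including the empty interval, form the face lattice of a polytope? When they do, the original polytope is said to *have an antiprism*.

The following consequence of Theorem 3.2 in [5] will be used. *If an $n$-polytope has an antiprism, then it has two realizations $P_1,P_2$ in $R^n$ such that the relative interior of each face of $P_2$ meets the relative interior of the normal cone of the corresponding face of $P_1$.*

The proof of Theorem 4 depends on the symmetry of the inner product and does not apply to such pairs. It is replaced by a statement about matrices.

**THEOREM 7:** *Let $D$ be an $N\times N$ matrix of rank at most $r$, with zero diagonal and positive entries elsewhere. Suppose that*
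$$\frac{D_{li}}{D_{ji}}+\frac{D_{lj}}{D_{ij}}\ge1\qquad\text{for all distinct }i,j,l.\tag{8}$$
*Then $N$ is bounded by a number depending only on $r$.*

*Proof:* The usual covering estimate in a normed space of dimension $q$ gives the following fact.

(∗) If a matrix has rank at most $q$ and entries in $[-L,L]$, then its columns can be divided into at most $(1+4L/\varepsilon)^q$ groups, so that two columns of one group differ by at most $\varepsilon$ in every entry.

Fix $r$ and suppose that $N$ can be arbitrarily large. A set of indices will be called large if its size tends to infinity with $N$.

*First selection.* Restrict $D$ to a large index set $U$ and divide each column by its maximum. By (∗) with $\varepsilon=1/4$, there is a group $U'$ of at least $17^{-r}|U|$ columns. Since the diagonal is zero, the entries with both indices in $U'$ are at most $1/4$. Choose a row $c$ in which one column of $U'$ has entry 1. In this row all columns of $U'$ have entries at least $3/4$, and so $c\notin U'$.

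Put $c$ at the end of a list, and fill the preceding places by repeating the procedure inside $U'$. This gives a large ordered set of indices on which
$$D_{ci}\ge3D_{ji}\qquad(i,j<c).\tag{9}$$

*Second selection.* Put $A=(r+1)!$. Color each quadruple $a<c<l<m$ according to whether
$$\frac{D_{la}D_{mc}}{D_{lc}D_{ma}}\tag{10}$$
is greater than $A$, less than $1/A$, or in $[1/A,A]$. By Ramsey's theorem [12], all quadruples in some large subset have the same color.

If this is the first color, take the first $r+1$ indices as columns and the next $r+1$ as rows. In the expansion of this minor, exchanging an inverted pair multiplies the absolute value of a term by more than $A$. The diagonal term thus exceeds $A$ times each of the other $A-1$ terms in absolute value. The minor is then nonzero, which is impossible. The second color is excluded by reversing the columns. Hence (10) always lies in $[1/A,A]$.

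*Normalization.* Call the selected indices $0,1,\dots,M$, and define
$$E_{lc}=\frac{D_{c0}}{D_{l0}}\left(1-\frac{D_{lc}}{D_{0c}}\right)\qquad(1\le l,c\le M).$$
This matrix has unit diagonal and rank at most $r+1$. Apply (8) first to the pair $0,c$ with third index $l$, and then to the pair $l,c$ with third index $0$. The results are
$$E_{lc}\le1,\qquad E_{lc}E_{cl}\le1.\tag{11}$$

For $l>c$, inequality (9) shows that $-E_{lc}$ lies between $2/3$ and $1$ times
$$\frac{D_{c0}}{D_{0c}}\cdot\frac{D_{lc}}{D_{l0}}.$$
By the second selection, this quantity varies by a factor of at most $A$ as $l>c$ varies. With $L=2A$, there are therefore numbers $\lambda_c>0$ such that
$$-L\lambda_c\le E_{lc}\le-\lambda_c\qquad(l>c).\tag{12}$$
Together with (11), this gives
$$-1/\lambda_l\le E_{lc}\le1\qquad(l<c).\tag{13}$$

*Indices with $\lambda_c\ge1$.* On these indices the matrix $(E_{lc}/\lambda_c)$ has entries in $[-L,1]$. If $c<c'$, then in row $c'$ its column $c$ has an entry at most $-1$, while its column $c'$ has a positive entry. By (∗) the number of such indices is bounded in terms of $r$.

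*Indices with $\lambda_c<1$.* These must then form a large set. On it, the matrix $(E_{lc}E_{cl})$ has unit diagonal and rank at most $(r+1)^2$. Its entries lie in $[-L,1]$, by (11) and (12). By (∗) there is a large subset on which all its entries are at least $1/2$. On this subset, (12) and (13) give
$$-1\le\lambda_lE_{lc}\le-\frac1{2L}\qquad(l<c).$$
The matrix $(\lambda_lE_{lc})$ on this subset has positive diagonal, entries in $[-L,1]$, and rank at most $r+1$. Its columns $l<c$ differ by more than $1/(2L)$ in row $l$. This contradicts (∗). ◁

**THEOREM 8:** *For every $n$ there is a number $N_n$ such that no $n$-polytope with more than $N_n$ pairwise adjacent vertices has an antiprism. If $n\ge4$ and $N>n+N_4$, then neither $C(N,n)$ nor its dual has an antiprism.*

*Proof:* Let $P_1,P_2$ be as above. Let $f_i$ be pairwise adjacent vertices of $P_1$, and let $x_i$ be the corresponding vertices of $P_2$. The matrix
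$$D_{li}=(f_i-f_l,x_i)$$
has zero diagonal and rank at most $n+1$. Its other entries are positive, because $x_i$ is interior to the normal cone at $f_i$.

For $i\ne j$, some vector $\alpha x_i+\beta x_j$ with $\alpha,\beta>0$ is normal to the edge $[f_i,f_j]$. This means that $\alpha D_{li}+\beta D_{lj}$ is smallest at $l=i$ and at $l=j$. Dividing by the common minimum $\alpha D_{ji}=\beta D_{ij}$ gives (8). The first assertion follows from Theorem 7.

If the intervals of a face lattice form the face lattice of a polytope, then those contained in a given interval form the face lattice of one of its faces. Thus having an antiprism passes to quotients by faces. It also passes to the dual, whose intervals are ordered in the same way. The faces exhibited in the proof of Theorem 5 show that the quotient of $C(N,n)$ by the face on its first $n-4$ vertices is a 4-polytope with $N-n+4$ pairwise adjacent vertices. The second assertion follows. ◁

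The obstruction is not simply an excess of edges. Place two regular polygons, centered at the origin, in orthogonal planes of $R^4$. By Theorem 2 their convex hull is perfectly centered, and its graph contains an arbitrarily large complete bipartite graph.

No attempt has been made to optimize the constants, and the smallest cyclic polytopes for which the conclusions of Theorems 5 and 8 hold are not determined here. The bound $N_n$ comes from Ramsey's theorem, and it is left open whether it can be taken exponential in $n$. It is also left open whether a polytope of class $\mathcal Q$ can have exponentially many vertices when *all* its vertices are pairwise adjacent.
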